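\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\levy}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Fluctuations of transfer matrices with L\'evy noise:\\
the variance formulae from a conservation law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the one-dimensional Schr\"odinger equation with a L\'evy noise potential,
Texier expressed the asymptotic variance of the logarithm of the solution as a
single integral of the Fourier transform of the invariant measure. He obtained a
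similar formula for the associated products of $2\times2$ random matrices, with
exponentially distributed angles. We give a direct proof of both formulae, which
uses no spectral problem and no perturbation theory. The differential equation
for the Fourier transform is rewritten as a conservation law, and the variance
follows by an integration by parts. The proof covers every real energy and every
non-deterministic L\'evy process whose jumps have a finite second logarithmic
moment. The formulae hold for the norm of $(\psi',\psi)$ with any initial
condition. For $\psi(x)$ itself, which has zeros, we take a stationary initial
condition or an average over a unit interval of $x$; some such precaution is
necessary.
\end{abstract}

\section{Introduction}

The central limit theorem for products of random matrices goes back to
Furstenberg and Kesten \cite{FK}, Tutubalin \cite{Tut} and Le~Page \cite{LeP}
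(see the monograph \cite{BL}). Benoist and Quint \cite{BQ} proved it under a
second moment condition. The variance in this theorem can seldom be computed.
For the Schr\"odinger equation
\begin{equation}\label{eq:schro}
 -\psi''(x)+V(x)\,\psi(x)=E\,\psi(x)
\end{equation}
with a Gaussian white noise potential, it was written in terms of multiple
integrals in Refs.~\cite{ST,RT}. Texier \cite{Tex} then found a formula with a
single integral, for the case where $Y(x)=\int_0^xV$ is a L\'evy process. As he
points out, a similar expression had appeared in a replica calculation for white
noise \cite{ID}.

In Ref.~\cite{Tex}, the variance is extracted from the generalized Lyapunov
exponent, which is given by the leading eigenvalue of a transfer operator.
Representation theory supplies the boundary conditions. The eigenvalue, which
must be isolated, is expanded to second order in a parameter, and the existence
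of the expansion is assumed. The first correction to the eigenvector is
constructed from a Green's function and a finite part integral, with a separate
construction when the integrated density of states vanishes. General L\'evy
processes are reached as limits of compound Poisson processes. The later
derivations that we know \cite{CTT1,CTT2} also start from this spectral problem.

The purpose of this article is to prove the same formulae without these steps.
We use It\^o's formula and elementary analysis, and no theorem on random matrix
products. The idea is as follows. Let $X=(\psi',\psi)$, and let $\hat f$ be the
Fourier transform of the invariant measure of $\psi'/\psi$. Set
\[
 u(X)=\re\big[\e^{-\I\psi'}\hat f(\psi)\big],\qquad
 j(X)=\re\big[\I\,\e^{-\I\psi'}\hat f'(\psi)\big].
\]
A two-line calculation turns the known differential equation for $\hat f$ into
\begin{equation}\label{eq:idea}
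 \partial_x\mean{u(\e^{-\tau}X(x))}+\partial_\tau\mean{j(\e^{-\tau}X(x))}=0 ,
\end{equation}
where $\mean{\cdots}$ denotes expectation. As a function of $\tau$, and after a
slight smoothing, $u(\e^{-\tau}X)$ is a step from $0$ to $1$ located at
$\tau=\ln\|X\|$. Thus \eqref{eq:idea} is a conservation law for a smeared
distribution function of $\ln\|X(x)\|$. Integrating it against $1$ and $\tau$
gives the mean and the variance.

Several ingredients have earlier sources. The equation for $\hat f$ comes from
Frisch and Lloyd, Halperin and Kotani \cite{FL,Hal,Kot}, and the formula for the
Lyapunov exponent is well known (see \cite{GTT}). Adding an explicit bounded
term to $\ln\|X\|$ so that its mean grows exactly linearly is the method of
Benoist and Quint \cite{BQ}, and our function $\Phi_1$ is a Fourier form of their
construction. Fourier integrals for the logarithm are also used, for the
Lyapunov exponent, by Pastur and Shamis \cite{PS}. What we add is the
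conservation law and its use for the second moment.

\subsection{Main results}

Let $E\in\mathbb R$, and let $Y$ be a L\'evy process with
$\mean{\e^{-\I sY(x)}}=\e^{-x\levy(s)}$, where
\[
 \levy(s)=\I\beta s+\frac{\sigma}{2}s^2
 +\int m(\D v)\,\big(1-\e^{-\I sv}-\I sv\,\one_{|v|\le1}\big).
\]
We assume throughout that
\begin{equation}\label{eq:H}
 Y\ \text{is not deterministic}
 \qquad\text{and}\qquad
 \int m(\D v)\,\ln^2(1+|v|)<\infty .
\end{equation}
Equation \eqref{eq:schro} means $\D\psi=\psi'\,\D x$ and
$\D\psi'=-E\psi\,\D x+\psi\,\D Y$. Its right-continuous solution is
$X(x)=\mathcal T_xX(0)$ with $\mathcal T_x\in\mathrm{SL}(2,\mathbb R)$. The
initial condition $X(0)$ is any unit vector, possibly random but independent
of~$Y$. The Riccati variable $z=\psi'/\psi$ takes values in
$\mathbb R\cup\{\infty\}$.

The matrix products are $\Pi_n=M_n\cdots M_1$ with $M_n=K(\theta_n)N(v_n/k)$,
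where $k>0$ and
\[
 N(y)=\begin{pmatrix}1&y\\0&1\end{pmatrix},\qquad
 K(\theta)=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}
 \ \text{ or }\
 \begin{pmatrix}\cosh\theta&\sinh\theta\\ \sinh\theta&\cosh\theta\end{pmatrix}.
\]
All the parameters are independent. The $\theta_n$ are exponential with mean
$k/\rho$, and the $v_n$ have a common law with
$\hat p(s)=\mean{\e^{-\I sv_n}}$. These are transfer matrices of the
Frisch--Lloyd model, for which $\levy=\rho\,(1-\hat p)$, at energy $E=k^2$ or
$E=-k^2$ respectively.

\begin{theorem}
Assume \eqref{eq:H}.

\medskip\noindent
{\rm(A)} The process $z(x)$ has a unique invariant probability measure $\nu$,
which is carried by $\mathbb R$. Its Fourier transform
$\hat f(s)=\int\nu(\D z)\,\e^{-\I sz}$ is the only bounded solution on $s>0$ of
\begin{equation}\label{eq:ode}
 \hat f''(s)=Q(s)\,\hat f(s),\qquad Q(s)=E-\frac{\levy(s)}{\I s},
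\end{equation}
with $\hat f(0^+)=1$. It tends to zero as $s\to\infty$.

\medskip\noindent
{\rm(B)} Let $\gamma_1=-\im\hat f'(0^+)$. Then
$\mean{\ln\|X(x)\|}=\gamma_1x+O(1)$, and $x^{-1}\Var(\ln\|X(x)\|)$ converges as
$x\to\infty$ to
\begin{equation}\label{eq:gamma2}
 \boxed{\;\gamma_2=\int_0^\infty\frac{\D s}{s}\,
 \re\Big[\Big(2\gamma_1-\I\frac{\D}{\D s}\Big)\hat f(s)^2\Big]\;}
\end{equation}
The same limit holds for $\ln\|\mathcal T_x\|$. It holds for $\ln|\psi(x)|$ if
$z(0)$ has law $\nu$. For every initial condition,
\begin{equation}\label{eq:window}
 \lim_{x\to\infty}\int_x^{x+1}\D t\,
 \Big|\frac{\Var(\ln|\psi(t)|)}{t}-\gamma_2\Big|=0 .
\end{equation}

\medskip\noindent
{\rm(C)} In the Frisch--Lloyd model, let $\lambda_1=\gamma_1/\rho$. For every
unit vector $\vec x_0$, we have $\mean{\ln\|\Pi_n\vec x_0\|}=\lambda_1n+O(1)$
and $n^{-1}\Var(\ln\|\Pi_n\vec x_0\|)\to\lambda_1^2-\lambda_2$, where
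\begin{equation}\label{eq:lambda2}
 \boxed{\;\lambda_2=-\int_0^\infty\frac{\D s}{s}\,
 \re\Big[\Big(2\lambda_1\hat p(s)-\frac{\I}{\rho}\frac{\D}{\D s}\Big)
 \hat f(s)^2\Big]\;}
\end{equation}
The same limit holds for $\ln\|\Pi_n\|$ and, with any initial condition, for
$\ln|\psi(x_n)|$, where $x_n$ is the position of the $n$-th impurity.

\medskip\noindent
The integrals \eqref{eq:gamma2} and \eqref{eq:lambda2} converge absolutely.
\end{theorem}

Two qualifications in this statement are implicit in Ref.~\cite{Tex}, and some
form of each is needed.

First, the moment condition is necessary for $\ln\|\mathcal T_x\|$ to have a
finite variance. If $[0,x]$ contains exactly one jump $v$ with $|v|>1$, then
$\mathcal T_x=\mathcal T'N(v)\mathcal T''$, with $\mathcal T'$ and
$\mathcal T''$ independent of $v$. Hence
$\|\mathcal T_x\|\ge|v|/(\|\mathcal T'\|\,\|\mathcal T''\|)$.

Second, Section~6.1 of Ref.~\cite{Tex} identifies $|\psi(x)|$ with a norm. Read
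literally, the pointwise limit for $\ln|\psi(x)|$ can fail for a fixed initial
condition. In the Frisch--Lloyd model with $E=k^2$ and $\psi(0)=0$, we have
$\psi(x)=0$ with probability at least $\e^{-\rho x}$ whenever
$kx\in\pi\mathbb N$.

\subsection{Outline}

Section~\ref{sec:riccati} constructs the invariant measure.
Section~\ref{sec:law} derives the conservation law and proves~(B).
Section~\ref{sec:matrices} deduces (C) by stopping at the $n$-th impurity, and
Section~\ref{sec:conclusion} concludes. The estimates on the differential
equation \eqref{eq:ode} are proved in the Appendix. The letters $C,c,\delta$
denote positive constants which may change from line to line.

\section{The Riccati process and its invariant measure}\label{sec:riccati}

\subsection{The generator}

We write points of the plane as $X=(a,b)$. If $\mathscr A$ is the generator of
$Y$, acting on the variable $v$, the generator of $X(x)$ is
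\begin{equation}\label{eq:gen}
 \mathscr GF=a\,\partial_bF-Eb\,\partial_aF
 +\mathscr A\big[F(a+vb,b)\big]_{v=0}.
\end{equation}
It commutes with dilations. On functions of $z=a/b$ it reduces to
$\mathscr G\chi=-(E+z^2)\chi'+\mathscr A\chi$. If $F$ is $C^2$ away from the
origin, and $F$ and $\mathscr GF$ are bounded, It\^o's formula \cite{App} gives
Dynkin's formula
\begin{equation}\label{eq:dynkin}
 \mean{F(X(T))-F(X(0))}=\mean{\int_0^T\D x\,\mathscr GF(X(x))}
\end{equation}
for every stopping time $T$ with finite mean.

We record two simple facts. At a zero of $\psi$, the derivative $\psi'$ is
continuous and non-zero. The zeros are therefore isolated and do not contribute
to integrals over $x$.

Next, let $\xi=\ln\|X\|$. The function $v\mapsto\xi(a+vb,b)-\xi(a,b)$ is bounded
in modulus by $\ln(1+|v|)$, and its first two derivatives are bounded by $1$.
By It\^o's formula and \eqref{eq:H}, $\xi(X(x))$ is the sum of a drift of
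bounded speed and a martingale whose predictable quadratic variation is at most
$Cx$. Doob's inequality gives
\begin{equation}\label{eq:apriori}
 \Big\langle\sup_{x\le T}\xi(X(x))^2\Big\rangle<\infty
 \qquad\text{if }\mean{T^2}<\infty .
\end{equation}

\subsection{The invariant measure}

The following lemma is proved in the Appendix.

\begin{lemma}
Under \eqref{eq:H}, $\int_0^2\D s\,|Q(s)|\ln(2/s)<\infty$. A bounded solution $g$
of $g''=Qg$ on $s>0$ is $C^1$ up to $s=0$, is determined by $g(0)$, and
satisfies
\begin{equation}\label{eq:decay}
 \frac1S\int_S^{2S}\D s\,\big(|g|+|g'|\big)\le C\,S^{-\delta}
 \qquad\text{for }S\ge1 .
\end{equation}
\end{lemma}

For $R\ge1$, the function $\chi_R(z)=R^{-1}[\arctan z-\arctan(z/R)]$ is smooth on
the projective line. It is uniformly $O(1/R)$, as are its first two derivatives
in $z$. Hence, uniformly in $z$,
\[
 \mathscr G\chi_R=\frac{z^2}{R^2+z^2}+O(1/R).
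\]
For stopping times $T\le T'$ with finite mean, \eqref{eq:dynkin} yields
\begin{equation}\label{eq:tail}
 \mean{\int_T^{T'}\D x\,\one_{|z(x)|>R}}\le\frac CR\,\big(1+\mean{T'-T}\big).
\end{equation}

Let $\nu_x$ be the law of $z(t)$ averaged over $t\in[0,x]$. By \eqref{eq:tail},
these measures are tight on $\mathbb R$ for $x\ge1$. Let $\nu$ be a limit point
as $x\to\infty$, with Fourier transform $\hat f$. Dividing \eqref{eq:dynkin} by
$T=x$ shows that $\int\nu(\D z)\,\mathscr G\chi=0$ for every Schwartz function
$\chi$. For $\chi(z)=\int\D s\,\eta(s)\,\e^{-\I sz}$ with
$\eta\in C_c^\infty(0,\infty)$, this reads
\[
 \int\D s\,\big[(\I sE-\levy)\,\eta-(\I s\eta)''\big]\,\hat f=0 .
\]
This is \eqref{eq:ode} in the sense of distributions, and so in the classical
sense, since $Q\hat f$ is continuous. By the Lemma there is only one limit
point, and it does not depend on the initial condition. Thus
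\begin{equation}\label{eq:ergodic}
 \lim_{x\to\infty}\frac1x\int_0^x\D t\,\mean{F(z(t))}=\int\nu(\D z)\,F(z)
\end{equation}
for every bounded continuous $F$ on $\mathbb R$.

Since $z(x)$ depends continuously on $z(0)$ on the projective line, the limit
$\nu$ of the time averages is invariant. Starting from any invariant measure in
\eqref{eq:ergodic} shows that it is the only one. This proves (A), apart from
the pointwise limit $\hat f(s)\to0$. That limit is not used below and is checked
in \S\ref{app:pointwise}.

\section{A conservation law and the variance $\gamma_2$}\label{sec:law}

\subsection{The conservation law}

Since $\hat f(-s)=\hat f(s)^*$, Eq.~\eqref{eq:ode} holds for all $s\ne0$, and
$\re[\I\hat f'(0^\pm)]=\gamma_1$. The functions
\[
 u(a,b)=\re\big[\e^{-\I a}\hat f(b)\big],\qquad
 j(a,b)=\re\big[\I\,\e^{-\I a}\hat f'(b)\big]
\]
are invariant under $X\to-X$. We only need $j$ for $b\ne0$. Using first
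\eqref{eq:gen} and then \eqref{eq:ode}, we find
\begin{align*}
 \mathscr Gu
 &=\re\Big[\e^{-\I a}\Big(a\hat f'(b)+\big[\I Eb-\levy(b)\big]\hat f(b)\Big)\Big]\\
 &=\re\Big[\e^{-\I a}\Big(a\hat f'(b)+\I b\hat f''(b)\Big)\Big]
 =(a\,\partial_a+b\,\partial_b)\,j .
\end{align*}
The last operator generates dilations, so that
\begin{equation}\label{eq:law}
 \boxed{\;\mathscr G\big[u(\e^{-\tau}X)\big]=-\partial_\tau\, j(\e^{-\tau}X)\;}
\end{equation}

To make all the integrals below absolutely convergent, we fix a smooth
probability density $\kappa$ with compact support in $(1,2)$ and set
\[
 U(X)=\int\D s\,\kappa(s)\,u(sX),\qquad J(X)=\int\D s\,\kappa(s)\,j(sX).
\]
These functions are steps in the variable $\xi=\ln\|X\|$:
\begin{equation}\label{eq:step}
 |U-\one_{\xi<0}|\le C\e^{-\delta|\xi|},\qquad
 |J-\gamma_1\one_{\xi<0}|\le\omega(|\xi|).
\end{equation}
Here $\omega(t)=C\e^{-\delta t}+\int_0^{2\e^{-t}}\D s\,|Q|$ is decreasing and, by
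the Lemma, integrable on $t>0$.

For $\xi<0$, \eqref{eq:step} follows from $|\hat f''|\le|Q|$. For $\xi\ge0$, put
$r=\e^\xi$. Both functions are bounded, by \eqref{eq:decay}, so we may assume
$r\ge2$. If $|b|\ge r^{1/4}$, we apply \eqref{eq:decay} directly. Otherwise
$|a|\ge r/2$, and we integrate $\e^{-\I sa}$ by parts once. Since
$|b\hat f''(b)|\le|Eb|+|\levy(b)|\le C(1+b^2)$, this gives
$|U|+|J|\le C(1+b^2)/|a|\le Cr^{-1/2}$.

We now claim that, for every stopping time $T$ with finite mean,
\begin{equation}\label{eq:lawT}
 \mean{U(\e^{-\tau}X(T))-U(\e^{-\tau}X(0))}
 =-\mean{\int_0^T\D x\,\partial_\tau J(\e^{-\tau}X(x))}.
\end{equation}
The possible corner of $\hat f$ at $0$ causes no difficulty. Indeed
$\hat f(s\psi(x))$ is absolutely continuous in $x$, so It\^o's formula is needed
only for the smooth factor $\e^{-\I s\psi'(x)}$. The product rule then gives
\eqref{eq:dynkin} for $u(s\e^{-\tau}X)$, with $T$ cut off at the first exit from
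a ball. We average over $s$ and let the radius of the ball tend to infinity.
This is allowed because $U$ and
$\partial_\tau J(\e^{-\tau}X)=\int\D s\,(s\kappa)'\,j(s\e^{-\tau}X)$ are bounded.

\subsection{The first two moments}

For $l=1,2$, define
\[
 \Phi_l(X)=\int_{\mathbb R}\D\tau\; l\,\tau^{l-1}
 \big[\one_{\tau>0}-U(\e^{-\tau}X)\big].
\]
If $U$ were a sharp step, this would equal $\xi^l$. A shift of $\tau$ gives
\[
 \Phi_1(\e^tX)=\Phi_1(X)+t,\qquad
 \Phi_2(\e^tX)=\Phi_2(X)+2t\,\Phi_1(X)+t^2 .
\]
By \eqref{eq:step}, both functions are bounded on the unit circle. Therefore,
uniformly in $X\neq0$,
\begin{equation}\label{eq:Phi}
 \Phi_1=\xi+O(1),\qquad \Phi_2=\Phi_1^2+O(1).
\end{equation}
We also introduce
\begin{equation}\label{eq:w}
 w(z)=2\int_{\mathbb R}\D\tau\,(\gamma_1U-J)(\e^{-\tau}X).
\end{equation}
This integral depends only on $z=a/b$. By \eqref{eq:step}, it converges
absolutely with a uniform bound, and $w$ is continuous on $\mathbb R$.

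Suppose that $\mean{T^2}<\infty$. We multiply \eqref{eq:lawT} by
$-l\tau^{l-1}$, integrate over $[-A,A]$, and let $A\to\infty$. With
$J_\tau=J(\e^{-\tau}X)$, the integrals on the right are
\begin{align*}
 \int_{-A}^A\D\tau\,\partial_\tau J_\tau
 &=J_A-J_{-A}\ \longrightarrow\ \gamma_1,\\
 \int_{-A}^A\D\tau\,2\tau\,\partial_\tau J_\tau
 &=2A\,(J_A-\gamma_1+J_{-A})
 +2\int_{-A}^A\D\tau\,(\gamma_1\one_{\tau>0}-J_\tau)
 \ \longrightarrow\ 2\gamma_1\Phi_1+w .
\end{align*}
In the second line, the boundary term is at most $C|\xi|$ in modulus for
$A\le2|\xi|$. For larger $A$ it is at most $4A\,\omega(A/2)$, which tends to
zero. Both lines are thus dominated by $C(1+|\xi|)$, while the truncated
integrals defining $\Phi_l$ are dominated by $C(1+\xi^2)$. By
\eqref{eq:apriori}, we may pass to the limit under the expectation:
\begin{align}
 \mean{\Phi_1(X(T))}&=c_1+\gamma_1\mean{T},\label{eq:m1}\\
 \mean{\Phi_2(X(T))}&=c_2+
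 \mean{\int_0^T\D x\,\big[2\gamma_1\Phi_1(X(x))+w(z(x))\big]},\label{eq:m2}
\end{align}
where $c_l=\mean{\Phi_l(X(0))}$.

\subsection{The variance}\label{sec:variance}

Take $T=x$. Equations \eqref{eq:Phi} and \eqref{eq:m1} give the mean in (B).
Inserting \eqref{eq:m1} into \eqref{eq:m2} and subtracting $(c_1+\gamma_1x)^2$,
we obtain
\[
 \Var\Phi_1(X(x))=\int_0^x\D t\,\mean{w(z(t))}+O(1).
\]
By \eqref{eq:ergodic}, the variance per unit length tends to
$\int\nu(\D z)\,w(z)$. To compute this integral, put $X=(z,1)$ in \eqref{eq:w}.
The variable $z$ then enters $u(sz,s)$ and $j(sz,s)$ only through
$\e^{-\I sz}$, whose average is a second factor $\hat f(s)$. The smoothing
disappears because $\D s/s$ is invariant under dilations. Hence
\begin{equation}\label{eq:wmean}
 \int\nu(\D z)\,w(z)
 =2\int_0^\infty\frac{\D s}{s}\,
 \re\Big[\hat f(s)\big(\gamma_1\hat f(s)-\I\hat f'(s)\big)\Big]=\gamma_2 .
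\end{equation}
The real part vanishes at $s=0^+$ and is $O(s+\int_0^s|Q|)$ nearby. By the
Lemma, the last integral converges absolutely at both ends. Together with the
uniform bound on \eqref{eq:w}, this justifies the exchanges of integrals.

The standard deviations of two random variables differ by at most the $L^2$ norm
of their difference. By \eqref{eq:Phi}, we may therefore replace $\Phi_1$ by
$\ln\|X\|$. This proves \eqref{eq:gamma2}.

\paragraph{Remark.}
We have $u(a,b)=\int\nu(\D z)\cos(a+bz)$. Integrating over $\tau$ first shows that
$\Phi_1$ is, up to a constant, $\int\nu(\D z)\ln|a+bz|$. This is the form used in
Ref.~\cite{BQ}; we do not need it.

\subsection{The transfer matrix and the wave function}\label{sec:psi}

The remaining statements of (B) follow from the same comparison in $L^2$.

Let $X(0)$ be uniform on the unit circle, and let $\alpha$ be its angle with a
most expanded direction of $\mathcal T_x$. Then $\alpha$ is uniform, and
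$|\cos\alpha|\le\|X(x)\|/\|\mathcal T_x\|\le1$. Hence
$\ln\|\mathcal T_x\|-\ln\|X(x)\|$ is bounded in $L^2$, which gives the result for
$\mathcal T_x$.

For the wave function, $\ln\|X\|-\ln|\psi|=\frac12\ln(1+z^2)$. Integrating the
tail bound \eqref{eq:tail} over $R$ gives
\begin{equation}\label{eq:logz}
 \mean{\int_T^{T'}\D t\,\ln^2\big(1+z(t)^2\big)}\le C\,\big(1+\mean{T'-T}\big).
\end{equation}
The standard deviations of $\ln|\psi(t)|$ and $\ln\|X(t)\|$ thus differ by at
most a function $\varepsilon(t)$ with $\int_x^{x+1}\D t\,\varepsilon^2\le C$. For
$t\ge1$, the variances differ by at most $C\varepsilon\sqrt t+\varepsilon^2$,
which proves \eqref{eq:window}. If $z(0)$ has law $\nu$, we can take
$\varepsilon$ constant, and the convergence is pointwise. This completes the
proof of (B).

\section{Products of random matrices (Frisch--Lloyd model)}\label{sec:matrices}

Now $V(x)=\sum_nv_n\,\delta(x-x_n)$, where $0<x_1<x_2<\cdots$ are the points of a
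Poisson process of intensity $\rho$. We set $x_0=0$ and apply \eqref{eq:m1} and
\eqref{eq:m2} with $T=x_n$. The first equation gives
$\mean{\Phi_1(X(x_n))}=c_1+n\lambda_1$.

The spacings are exponential and the motion between impurities is deterministic.
Hence, for $F\ge0$, and by linearity whenever the averages are finite,
\begin{equation}\label{eq:poisson}
 \rho\,\mean{\int_{x_{n-1}}^{x_n}\D x\,F(X(x))}=\mean{F(X(x_n^-))}.
\end{equation}
The mean jump of $\Phi_1$ at an impurity is
\[
 \Delta(z)=\mean{\Phi_1(z+v,1)}_v-\Phi_1(z,1).
\]
By \eqref{eq:step}, the $\tau$-integral giving $\Phi_1(z+v,1)-\Phi_1(z,1)$
converges absolutely, with bound $C+\ln(1+|v|)$. The function $\Delta$ is bounded
and continuous, and the calculation which gave \eqref{eq:wmean} now gives
\begin{equation}\label{eq:Deltamean}
 \int\nu(\D z)\,\Delta(z)
 =\int_0^\infty\frac{\D s}{s}\,\re\big[(1-\hat p(s))\,\hat f(s)^2\big].
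\end{equation}
This integral converges absolutely by the Lemma, since $1-\hat p=\levy/\rho$.

For $F=\Phi_1+\Delta$, the right-hand side of \eqref{eq:poisson} equals
$\mean{\Phi_1(X(x_n))}$. Equation \eqref{eq:m2} therefore becomes
\[
 \mean{\Phi_2(X(x_n))}=c_2+2\lambda_1\sum_{i=1}^n(c_1+i\lambda_1)
 +\mean{\int_0^{x_n}\D x\,(w-2\gamma_1\Delta)(z(x))}.
\]
Subtracting $(c_1+n\lambda_1)^2$, we get
\[
 \Var\Phi_1(X(x_n))=n\lambda_1^2
 +\mean{\int_0^{x_n}\D x\,(w-2\gamma_1\Delta)(z(x))}+O(1).
\]
The integrand is bounded and $\mean{|x_n-n/\rho|}\le\sqrt n/\rho$. Equations
\eqref{eq:ergodic}, \eqref{eq:wmean} and \eqref{eq:Deltamean} then yield
\[
 \lim_{n\to\infty}\frac{\Var(\ln\|X(x_n)\|)}{n}
 =\lambda_1^2+\frac1\rho\int\nu(\D z)\,(w-2\gamma_1\Delta)
 =\lambda_1^2-\lambda_2 .
\]

It remains to identify the other quantities in (C). Write
\[
 \Pi_{n+1}=K(\theta_{n+1})\,
 \big[N(v_{n+1}/k)K(\theta_n)\cdots N(v_2/k)K(\theta_1)\big]\,N(v_1/k).
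\]
The bracket has the law of $\mathcal T_{x_n}$ in the coordinates
$(\psi',k\psi)$, and it is independent of the vector $N(v_1/k)\vec x_0$ on which
it acts. The outer factors and the change of coordinates alter the logarithm of
the norm by a term bounded in $L^2$. This proves the statements about
$\Pi_n\vec x_0$, also when $\vec x_0$ is random and independent of the matrices.
Taking $\vec x_0$ uniform gives the result for $\|\Pi_n\|$, as in
\S\ref{sec:psi}.

Finally,
\[
 0\le\ln\|X(x_n)\|-\ln|\psi(x_n)|
 \le\ln(1+|v_n|)+\tfrac12\ln\big(1+z(x_n^-)^2\big),
\]
and the right-hand side is bounded in $L^2$ by \eqref{eq:H}, \eqref{eq:logz} and
\eqref{eq:poisson}. This completes the proof of (C).

\section{Conclusion}\label{sec:conclusion}

Under assumption \eqref{eq:H}, both variance formulae of Ref.~\cite{Tex} follow
from the identity \eqref{eq:law}, with no distinction between energies or
between types of L\'evy noise. The proof also explains their form. One factor
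$\hat f$ comes from the test function and the other from the average over the
invariant measure. The factor $\hat p$ in \eqref{eq:lambda2} records the mean
jump of $\Phi_1$ at an impurity.

We have worked with the variances directly. The generalized Lyapunov exponent at
non-zero argument, which governs large deviations, is not studied here. For
that question, the spectral problem of Refs.~\cite{Tex,CTT1,CTT2} remains the
natural tool.

\appendix

\section{Bounded solutions of the differential equation \eqref{eq:ode}}

Sections~\ref{app:small} and \ref{app:large} prove the Lemma. Throughout, $g$ is
a bounded solution of $g''=Qg$ on $s>0$.

\subsection{Behaviour for $s\to0$}\label{app:small}

For $0<s\le2$, we have $|\levy(s)|\le Cs+\int_{|v|>1}m(\D v)\min(2,s|v|)$.
Moreover, for $|v|>1$,
\[
 \int_0^2\frac{\D s}{s}\,\ln(2/s)\,\min(2,s|v|)\le C\ln^2(1+|v|).
\]
Hence $\int_0^2\D s\,|Q|\ln(2/s)<\infty$. In particular $g''$ is integrable near
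$0$, so $g$ is $C^1$ up to $0$.

\subsection{Uniqueness and behaviour for $s\to\infty$}\label{app:large}

Let $\mathcal R=\re\levy\ge0$. As in Weyl's theory of Sturm--Liouville
equations, we use the current
\[
 W=-\im(g^*g'),\qquad W'=-\frac{\mathcal R(s)}{s}\,|g|^2\le0 .
\]
We shall show that $W\ge0$ and that it loses a fixed fraction of its value on
each interval $[S,2S]$ with $S\ge1$. Denote the average over this interval by
$[\,\cdot\,]_S$, and set
\[
 h=h(S)=\sigma S^2+\int m(\D v)\,\min(1,S^2v^2).
\]
Then $0<h(1)\le h(S)\le S^2h(1)$ and $h(2S)\le4h(S)$. We need two bounds on the
L\'evy exponent:
\begin{equation}\label{eq:Lbounds}
 |Q|\le Ch\ \text{ on }[S,2S],\qquad [\mathcal R^{-1/3}]_S\le Ch^{-1/3}.
\end{equation}
The first follows from
$|1-\e^{-\I sv}-\I sv\one_{|v|\le1}|\le3s\min(1,s^2v^2)$, valid for $s\ge1$. For
the second, note that $\mathcal R(s)/h(S)$ is a probability mixture of the
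functions
\[
 \frac{s^2}{2S^2}\qquad\text{and}\qquad\frac{1-\cos sv}{\min(1,S^2v^2)} .
\]
The power $-1/3$ of each of these has an average over $[S,2S]$ bounded by an
absolute constant. This is clear for the first function and for $S|v|\le1$. For
$S|v|>1$ it holds because $(1-\cos t)^{-1/3}$ is periodic and locally
integrable. Jensen's inequality gives the claim.

Now set $G=\sqrt h\,|g|+|g'|$. Cut $[S,2S]$ into equal intervals of length
$\ell$ comparable to $h^{-1/2}$, with $\ell^2|Q|\le1$. On each such interval $I$,
\begin{equation}\label{eq:local}
 \max_I G^{1/2}\le C\,h^{1/4}\,\frac1\ell\int_I\D s\,|g|^{1/2}.
\end{equation}
To see this, rescale $I$ to $[0,1]$. The functions with $|g''|\le|g|$ and
$\max(|g|+|g'|)=1$ form a relatively compact subset of $C^1[0,1]$ whose closure
does not contain $0$. Thus $\int|g|^{1/2}$ is bounded below on this set.

Since $g$ is bounded, \eqref{eq:local} gives $G\le C\sqrt h$. Summing
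\eqref{eq:local} over the intervals, and using H\"older's inequality and
\eqref{eq:Lbounds}, we also get
\begin{equation}\label{eq:holder}
 [G^{1/2}]_S\le C\,h^{1/4}\,[\mathcal R|g|^2]_S^{1/4}\,
 [\mathcal R^{-1/3}]_S^{3/4}\le C\,\big(W(S)-W(2S)\big)^{1/4}.
\end{equation}
Because $\sqrt h\,|W|\le G^2$, these two estimates imply
\begin{equation}\label{eq:drop}
 |W(S)|\le C\sqrt{h(S)}\le CS,\qquad
 W(S)-W(2S)\ge c\sqrt{h(S)}\,\min_{[S,2S]}|W| .
\end{equation}

Suppose that $W$ is negative somewhere, and hence from some $S\ge1$ on. By
\eqref{eq:drop}, the positive numbers $y_i=|W(2^iS)|$ satisfy
$y_{i+1}\ge y_i+cy_i^2$. They grow faster than any exponential, which
contradicts $y_i\le C2^i$. Hence $W\ge0$.

If $g(0)=0$, then $W(0)=0$, so $W\equiv0$ and $g\equiv0$ by \eqref{eq:holder}.
This proves uniqueness.

In general, \eqref{eq:drop} now reads
$\big(1+c\sqrt{h(S)}\big)\,W(2S)\le W(S)$. Iterating gives
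$W(S)\le CS^{-4\delta}$ for some $\delta>0$. Applying the same inequality twice
gives $h(S)W(S)\le CW(S/4)$ for $S\ge4$. Therefore
\[
 [G]_S\le C\,h^{1/4}\,[G^{1/2}]_S\le C\,\big(h(S)W(S)\big)^{1/4}\le CS^{-\delta},
\]
which proves \eqref{eq:decay}. \qed

\subsection{Pointwise decay of $\hat f$}\label{app:pointwise}

By \eqref{eq:decay}, $\nu(\{z\})=\lim_{S\to\infty}[\e^{\I sz}\hat f]_S=0$, so
$\nu$ has no atoms. The Cauchy--Schwarz inequality gives
$|\levy(s+t)-\levy(s)-\levy(t)|\le2\sqrt{\mathcal R(s)\mathcal R(t)}$, and
$\mathcal R(s)\le s|Q(s)|$. It follows that, as $s\to\infty$,
\[
 Q(s+t)-Q(s)=o\big(1+|Q(s)|\big)\qquad\text{locally uniformly in }t .
\]

Let $s_i\to\infty$. After passing to a subsequence, $\e^{-\I s_iz}$ has a weak
limit $\chi$ in $L^2(\nu)$, and $Q(s_i)$ has a limit
$Q_\infty\in\mathbb C\cup\{\infty\}$. Then $\hat f(s_i+t)$ converges boundedly to
$\varphi(t)=\int\nu(\D z)\,\chi(z)\,\e^{-\I tz}$. We pass to the limit in
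\eqref{eq:ode} in the sense of distributions.

If $Q_\infty=\infty$, dividing by $Q(s_i)$ gives $\varphi=0$. Otherwise
$\varphi''=Q_\infty\varphi$, so $(z^2+Q_\infty)\chi(z)=0$ for $\nu$-almost every
$z$. As $\nu$ has no atoms, again $\varphi=0$. In both cases
$\hat f(s_i)\to\varphi(0)=0$, which completes the proof of (A).

\end{document}
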